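# The Second-Order Accuracy of Tracking an Auto-Regressive Process with Limited Communication per Unit Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender observes every $s$th value of a stable $n$-dimensional AR[1] process with isotropic covariance. It sends $nR$ bits per slot to a receiver, which estimates the process in real time. Jinan, Parag and Tyagi found the maxmin tracking accuracy when first the dimension and then the time horizon tend to infinity. We determine this accuracy to within $O(1/n)$, for fixed $R$, $s$ and auto-regression coefficient, under a fourth moment bound that admits the Gaussian process. The result holds at every horizon for codes with shared randomness, and in the infinite-horizon limit for deterministic codes. The optimum is that of an ideal scheme which loses $\frac12\log_2 n$ bits in every slot and a further $\frac12\log_2(n\nu)$ bits in the first slot after each sample. Here $\nu$ is the permitted relative variance of the squared norm of the process. A successive update scheme that sends the gain once per sample attains this performance, and a new converse shows that both losses are unavoidable. In particular, the two limits can be taken in either order, and the Gauss-Markov process is not the hardest process at second order.

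## I. Introduction

We study the real-time tracking of a high-dimensional process over a link that carries a fixed number of bits per unit time. A sensor samples an AR[1] process $X_t\in\mathbb R^n$ with coefficient $\alpha\in(0,1)$ once every $s$ slots, and sends $nR$ bits in each slot. The receiver must estimate $X_t$ at every time $t$. The accuracy of a code is one minus its normalized mean square error, averaged over a horizon $T$, for the worst process with given second moments and a bounded fourth moment.

This problem was posed by Jinan, Parag and Tyagi [1]. They showed that when $n\to\infty$ and then $T\to\infty$, the best accuracy tends to $g(s)\delta_0(R)$, where

$$
\delta_0(R)=\frac{\alpha^2(1-2^{-2R})}{1-\alpha^22^{-2R}},\qquad g(s)=\frac{1-\alpha^{2s}}{s(1-\alpha^2)}.
$$

The limit is attained by refining the estimate of the latest sample in every slot, and the Gauss-Markov process gives the converse. Their code needs a dimension that is large in terms of the horizon, and they caution that the result may fail if the limits are exchanged. They also leave open how good successive updates are in a fixed dimension.

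We show that, for fixed $\alpha,R,s$ and large $n$, the best infinite-horizon accuracy is

$$
g(s)\delta_0(R)-A\,\frac{\ln n}{n}-B\,\frac{\ln (n\nu)}{n}+O\Big(\frac1n\Big),
$$

with explicit constants $A,B>0$. The parameter $\nu$ is the largest value of $\operatorname{Var}\|X_t\|^2/(\mathbb E\|X_t\|^2)^2$ allowed by the fourth moment bound. It may lie anywhere between the Gaussian value $2/n$ and a fixed constant. For codes with shared randomness, we obtain a formula of the same precision for every horizon $T$.

Our work builds on two bodies of literature. The first is sequential coding of correlated sources [2]–[4]. For Gauss-Markov processes of large dimension, Khina, Kostina, Khisti and Hassibi [5] showed that greedy quantization is optimal to first order. Their entropy power converse is the one adapted in [1]. In finite dimension, variable-length codes come within $O(\log n)$ bits per step of the first-order bound. This was shown at high resolution by Kostina and Hassibi [6], and for general systems by Atay, Chandrasekaran and Kostina [7]. The converse bounds in these works have no logarithmic term.

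The second concerns the redundancy of block codes under expected distortion. A single block of a finite-alphabet memoryless source costs $\frac12\log n$ extra bits, by work of Pilc [8] and of Zhang, Yang and Wei [9]. Wyner [10] proved the corresponding upper bound for Gaussian sources. A cost of $\frac12\log n$ bits per unknown parameter is familiar from universal coding [11] and universal quantization [12]. These results suggest the form of our two terms, but they treat one block encoded once. In tracking, the law of the vector being encoded is shaped by all earlier packets, and one must show that no code can share the overhead among slots or samples.

Our main contribution is a converse that does this. In a good code, each packet confines one more quadratic function of the sample to a window of constant width. Under the ideal Gaussian posterior, that function fluctuates on the scale $\sqrt n$, and so the packet costs $\frac12\log n$ bits. We show that these costs accumulate over slots and persist after the next innovation is added. To our knowledge, this is the first converse that identifies the logarithmic term for zero-delay coding of a Gauss-Markov process.

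The matching scheme is a version of the successive update scheme of [1], with spherical codes [13], [14]. It uses step sizes that are fixed once the gain is known, an idea from [15], [16]. The gain is sent once per sample, with a variable-length header inside a fixed-length packet.

Section II formulates the problem, Section III describes the scheme, and Section IV states the results. The scheme is analyzed in Section V, and achievability is proved in Section VI. Section VII contains the converse, and Section VIII lists what remains open.

## II. Problem Formulation

The model is that of [1]. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the $L^p$ norm of a real random variable, and $a^-=\max\{-a,0\}$.

### A. The process and its samples

Let $\mathbb X_n$ be the class of processes

$$
X_t=\alpha X_{t-1}+\xi_t,\qquad t\ge1,
$$

with the following properties. The vector $X_0$ has mean zero and covariance $\sigma^2I_n$. The $\xi_t$ are i.i.d., independent of $X_0$, with mean zero and covariance $\sigma^2(1-\alpha^2)I_n$. Finally, $\mathbb E\|X_t\|^4\le n^2\kappa^2$ for all $t$. With

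$$
\nu\triangleq\kappa^2/\sigma^4-1,
$$

the last condition reads $\operatorname{Var}\|X_t\|^2\le\nu(n\sigma^2)^2$. The Gauss-Markov process belongs to $\mathbb X_n$ exactly when $\nu\ge2/n$. The samples are $S_k\triangleq X_{ks}$, and we set $W_{k+1}\triangleq S_{k+1}-\alpha^sS_k$.

### B. Encoder, channel and decoder

At each time $t$ the encoder sends a packet of $nR$ bits, which is a function of the samples taken up to time $t$. The packet arrives without error at time $t+1$. The estimate $\hat X_t$ is a function of the packets received by time $t$, with $\hat X_0=0$.

A code is *deterministic* if these functions are fixed. It has *shared randomness* if they also depend on a random variable that is independent of $X$ and known at both ends.

### C. Performance metrics

The normalized error and its time average are

$$
D_t\triangleq\frac{\mathbb E\|X_t-\hat X_t\|^2}{n\sigma^2},\qquad \overline D_T\triangleq\frac1T\sum_{t=0}^{T-1}D_t .
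$$

**Definition 1** (Maxmin tracking accuracy). Let $\delta_n^T$ be the supremum of $\inf_{X\in\mathbb X_n}(1-\overline D_T)$ over deterministic codes. Let $\tilde\delta_n^T$ be the same supremum over codes with shared randomness.

### D. Standing assumptions

We fix $\alpha\in(0,1)$, $R>0$, $s\in\mathbb N$ and $\nu_0>0$, and assume throughout that

$$
n\ge n_0,\qquad nR\in\mathbb N,\qquad 2/n\le\nu\le\nu_0. \tag{1}
$$

The threshold $n_0$, the positive constants $C,c$ (which change from line to line), and the constants in $O(\cdot)$ depend only on $(\alpha,R,s,\nu_0)$. In particular, they do not depend on $T$, $\nu$ or the process.

By scaling we take $\sigma=1$. We abbreviate

$$
\theta\triangleq2^{-2R},\qquad \beta\triangleq\alpha^2\theta,\qquad w\triangleq1-\alpha^{2s}.
$$

Packets received by time $(k+1)s$ are independent of the innovations after time $ks$. Hence every code satisfies

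$$
nD_{ks+i}=\alpha^{2i}\,\mathbb E\|S_k-\alpha^{-i}\hat X_{ks+i}\|^2+n(1-\alpha^{2i}),\qquad 0\le i\le s. \tag{2}
$$

## III. Successive Updates with One Gain per Sample

### A. The target error sequence

Let $\theta_0\triangleq1$ and

$$
\theta_i\triangleq\theta^i\,n^{i/n}\,(n\nu)^{1/n},\qquad 1\le i\le s.
$$

This is the error reduction of an ideal quantizer that uses $inR-\frac i2\log_2n-\frac12\log_2(n\nu)$ bits. Define

$$
d_0\triangleq1,\qquad d_{ks+i}\triangleq\alpha^{2i}\theta_i\,d_{ks}+1-\alpha^{2i},\quad 1\le i\le s, \tag{3}
$$

and let $\bar d_T\triangleq\frac1T\sum_{t<T}d_t$.

For $n\ge n_0$ we have $\theta_i\le1$, so $0\le d_t\le1$ and $d_{ks}\ge w$. The sequence $d_{ks}$ is within $\alpha^{2sk}$ of its limit $w/(1-\alpha^{2s}\theta_s)$. Thus $\bar d_T$ has a limit $\bar d_\infty$, and

$$
\bar d_T=\bar d_\infty+O(1/T). \tag{4}
$$

### B. The shape codebooks

For an integer $N\in[2^{nR/2},2^{nR}]$, put

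$$
\vartheta(N)\triangleq(\sqrt n/N)^{2/n},\qquad \chi(N)\triangleq\sqrt{1-\vartheta(N)}.
$$

Both are bounded away from $0$ and $1$. For a list $\mathcal C$ of $N$ unit vectors and a unit vector $y$, let

$$
e(y,\mathcal C)\triangleq\min_{\mathbf c\in\mathcal C}|\langle y,\mathbf c\rangle-\chi(N)|.
$$

**Lemma 1** (Spherical codebooks).

1. There is an integer $J$ such that, for each $N$ as above, there are lists $\mathcal C_{N,1},\dots,\mathcal C_{N,J}$ with $\frac1J\sum_{j}e(y,\mathcal C_{N,j})^4\le C/n^4$ for every unit vector $y$.
2. For each such $N$, there is one list $\mathcal C_N$ with $e(y,\mathcal C_N)\le C(\ln n)/n$ for every unit vector $y$.

*Proof.* Write $\vartheta,\chi$ for $\vartheta(N),\chi(N)$. Draw the $N$ vectors independently and uniformly from the sphere. The density of $\langle y,\mathbf c\rangle$ at $t\in(-1,1)$ is at least $c\sqrt n\,(1-t^2)^{n/2}$.

Let $1\le z\le n\chi/2$. For $t\in[\chi-\frac zn,\chi-\frac z{2n}]$ we have $1-t^2\ge\vartheta(1+\frac{\chi z}{2n})$, and so $(1-t^2)^{n/2}\ge(\sqrt n/N)e^{\chi z/8}$. This interval therefore has probability at least $ce^{cz}/N$, which gives

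$$
\mathbb P\big(e(y,\mathcal C)>z/n\big)\le\exp(-ce^{cz}). \tag{5}
$$

Since $e\le2$, it follows that $\mathbb E\,e(y,\mathcal C)^4\le C/n^4$.

The map $y\mapsto e(y,\mathcal C)$ is 1-Lipschitz, so it suffices to prove both claims on a $(1/n)$-net of the sphere. Such a net exists with at most $(3n)^n$ points. The first claim follows from the law of large numbers, applied to the finitely many net points and values of $N$. For the second, take $z=C\ln n$ so that (5) is at most $e^{-n^2}$, and use a union bound. ∎

### C. The gain header

Let $\Gamma\triangleq\sqrt{n\nu}\ge1$ and $\mu_k\triangleq\sqrt{nd_{ks}}$. For the $k$th sample, assign to each $j\in\{0,\dots,n\}$ the length

$$
H_k(j)\triangleq\Big\lceil\log_2\Big(6\Gamma\big(1+|j-\mu_k|/\Gamma\big)^2\Big)\Big\rceil .
$$

Assign length one to an escape symbol. Since $\sum_{j\in\mathbb Z}(1+|j-\mu_k|/\Gamma)^{-2}\le1+2\Gamma\le3\Gamma$, these lengths satisfy Kraft's inequality. We fix a prefix code with these lengths. Note that $H_k(j)\le C\ln n\le nR/2$.

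### D. Description of the scheme

The following steps are carried out for each $k\ge0$.

1. At time $ks$ the encoder computes $y_0=S_k-\hat X_{ks}$ and $\rho_k=\|y_0\|$.
2. If $\rho_k>n$, it sends the escape symbol. The decoder then outputs $\hat X_{ks+i}=\alpha^i\hat X_{ks}$, and we set $y_i=y_0$, for $1\le i\le s$.
3. Otherwise, the first packet begins with the header for $r_0=\lfloor\rho_k\rfloor$. Put $N_1=2^{nR-H_k(r_0)}$ and $N_i=2^{nR}$ for $2\le i\le s$. Write $\vartheta_i=\vartheta(N_i)$, $\chi_i=\chi(N_i)$ and $r_i=r_{i-1}\sqrt{\vartheta_i}$.
4. For $i=1,\dots,s$, the encoder takes a codebook of size $N_i$. It finds the word $\mathbf c_i$ whose inner product with $y_{i-1}/\|y_{i-1}\|$ is nearest to $\chi_i$, using a fixed direction if $y_{i-1}=0$. It sends the index of $\mathbf c_i$ at time $ks+i-1$ and sets $y_i=y_{i-1}-r_{i-1}\chi_i\mathbf c_i$.
5. The decoder outputs $\hat X_{ks+i}=\alpha^i\big(\hat X_{ks}+\sum_{j\le i}r_{j-1}\chi_j\mathbf c_j\big)$.

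In all cases $y_i=S_k-\alpha^{-i}\hat X_{ks+i}$. An escape affects one sampling period and does not stop the scheme.

In the *randomized version*, each slot uses $\mathcal C_{N_i,j}$ with a fresh shared index $j$, uniform on $\{1,\dots,J\}$. In the *deterministic version*, it uses $\mathcal C_{N_i}$.

## IV. Main Results

All statements in this section are under assumption (1).

### A. Characterization of the maxmin tracking accuracy

**Theorem 2** (The achievability).

(a) The randomized version of the scheme satisfies $D_t\le d_t+C/n$ for all $t\ge0$ and all $X\in\mathbb X_n$.

(b) The deterministic version satisfies $D_t\le d_t+C(\ln n)/n$ for all $t\ge0$ and all $X\in\mathbb X_n$.

(c) There is a deterministic code with $\limsup_{T\to\infty}\sup_{X\in\mathbb X_n}\overline D_T\le\bar d_\infty+C/n$.

**Theorem 3** (The converse). There is a process $X\in\mathbb X_n$ such that every code, with or without shared randomness, satisfies

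$$
\overline D_T\ge\bar d_T-C/n\qquad\text{for all }T\ge1 .
$$

If $\nu<8/n$, this process is the Gauss-Markov process.

The proofs are in Sections VI and VII. Together, the theorems give

$$
\sup_{T\ge1}\big|\tilde\delta_n^T-(1-\bar d_T)\big|\le C/n .
$$

Thus no encoder structure improves on successive updates by more than $O(1/n)$, which is the effect of a bounded number of bits per slot.

### B. The second-order term

Define

$$
A\triangleq g(s)\,\frac{(1-\alpha^2)\beta}{(1-\beta)^2},\qquad B\triangleq g(s)\,\frac{(1-\alpha^2)\beta}{(1-\beta)(1-\beta^s)} .
$$

**Corollary 4** (Second-order accuracy). With shared randomness,

$$
\tilde\delta_n^T=g(s)\delta_0(R)-A\frac{\ln n}n-B\frac{\ln(n\nu)}n+O\Big(\frac1n+\frac1T\Big). \tag{6}
$$

For deterministic codes, both $\liminf_{T\to\infty}\delta_n^T$ and $\limsup_{T\to\infty}\delta_n^T$ are given by (6) with remainder $O(1/n)$. Moreover,

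$$
|\delta_n^T-g(s)\delta_0(R)|\le C\Big(\frac{\ln n}n+\frac1T\Big)\qquad\text{for all }T\ge1. \tag{7}
$$

*Proof.* Put $\beta_n=\beta n^{1/n}$ and $\zeta=(n\nu)^{1/n}$. Averaging the steady state of (3) over one period gives

$$
1-\bar d_\infty=g(s)\left[1-\frac{1-\alpha^2}{1-\beta_n}\Big(1+\frac{(\zeta-1)\beta_n}{1-\zeta\beta_n^s}\Big)\right].
$$

We have $\delta_0(R)=1-\frac{1-\alpha^2}{1-\beta}$. Expanding in $(\ln n)/n$ and $\ln(n\nu)/n$ yields the first three terms of (6), with error $O((\ln n)^2/n^2)$. The claims now follow from (4) and Theorems 2 and 3. ∎

For fixed $\kappa>\sigma^2$, inequality (7) recovers the characterization in [1]. It also shows that $n$ and $T$ may tend to infinity in any manner.

**Corollary 5** (The Gauss-Markov process). For the Gauss-Markov process alone, the best accuracy is

$$
g(s)\delta_0(R)-A\frac{\ln n}n+O\Big(\frac1n+\frac1T\Big).
$$

This holds for every $T$ with shared randomness, and as $T\to\infty$ for deterministic codes.

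*Proof.* Apply Theorems 2 and 3 with $\nu=2/n$, and expand $\bar d_T$ as above. ∎

For fixed $\kappa>\sigma^2$, the class $\mathbb X_n$ is therefore harder than the Gauss-Markov process by $B(\ln n)/n+O(1/n)$ in the long run. When $s=1$ we have $B=A$, and the second-order penalty doubles.

## V. Analysis of the Scheme

We treat the two versions together. Let $\Xi=1$ for the randomized version and $\Xi=\ln n$ for the deterministic version.

**Lemma 6** (One sampling period). Condition on $y_0$, with $\rho=\|y_0\|\le n$. Then for $1\le i\le s$,

$$
\big\|\,\|y_i\|^2-\vartheta_1\cdots\vartheta_i\,\rho^2\big\|_{L^2}\le C(1+\Xi\rho^2/n).
$$

*Proof.* Write the inner product selected in Step 4 as $\chi_i+e_i$. By Lemma 1, $\|e_i\|_{L^4}\le C\Xi/n$. Let $m_i=\big|\|y_i\|-r_i\big|$, so that $m_0\le1$.

Let $y^*$ be $y_{i-1}$ rescaled to have norm $r_{i-1}$. Then $\|y^*-y_{i-1}\|=m_{i-1}$ and

$$
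\|y^*-r_{i-1}\chi_i\mathbf c_i\|^2=r_{i-1}^2(\vartheta_i-2\chi_ie_i).
$$

The triangle inequality gives $m_i\le m_{i-1}+C\rho|e_i|$. Hence $\|m_i\|_{L^4}\le1+C\Xi\rho/n$.

Expanding the square in the definition of $y_i$,

$$
\|y_i\|^2=\vartheta_i\|y_{i-1}\|^2+\chi_i^2m_{i-1}^2-2r_{i-1}\chi_i\|y_{i-1}\|e_i .
$$

The last two terms are at most $m_{i-1}^2+2\rho(\rho+m_{i-1})|e_i|$ in absolute value. This has $L^2$ norm at most $C(1+\Xi\rho^2/n)$. Iterating over $i$ proves the lemma. ∎

The choice of header lengths gives $\vartheta_1\cdots\vartheta_i=\theta_i\,(2^{H_k(r_0)}/\Gamma)^{2/n}$. Therefore, when $\rho_k\le n$,

$$
0\le\vartheta_1\cdots\vartheta_i-\theta_i\le\frac Cn\min\Big\{\ln n,\ 1+\frac{|\rho_k-\mu_k|}{\Gamma}\Big\}. \tag{8}
$$

The next lemma shows that $\rho_k$ stays within about $\Gamma$ of $\mu_k$ at all times.

**Lemma 7** (Stability of the gain). For all $k\ge0$,

$$
\Psi_k\triangleq\|\rho_k^2-\mu_k^2\|_{L^2}\le Cn\sqrt\nu .
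$$

Consequently, $\|\rho_k^2\|_{L^2}\le Cn$ and $\|\rho_k-\mu_k\|_{L^2}\le C\Gamma$.

*Proof.* We have $\|W_{k+1}\|^2=\|S_{k+1}\|^2-\alpha^{2s}\|S_k\|^2-2\alpha^s\langle S_k,W_{k+1}\rangle$ and $\mathbb E\langle S_k,W_{k+1}\rangle^2=nw$. Since $\sqrt n\le n\sqrt\nu$, this gives

$$
\big\|\,\|W_{k+1}\|^2-nw\big\|_{L^2}\le4n\sqrt\nu .
$$

Let $y_s$ be the last error vector of period $k$. If $\rho_k>n$, then $\mu_k^2\le n\le\rho_k^2/n$, and so

$$
\big|\|y_s\|^2-\theta_s\mu_k^2\big|\le|\rho_k^2-\mu_k^2|+\rho_k^2/n .
$$

If $\rho_k\le n$, we use Lemma 6 and the first bound in (8). As $\|\rho_k^2\|_{L^2}\le n+\Psi_k$, the two cases together give

$$
\big\|\,\|y_s\|^2-\theta_s\mu_k^2\big\|_{L^2}\le\Big(1+C\frac{\ln n}n\Big)\Psi_k+C\ln n .
$$

The next period starts from the error $\alpha^sy_s+W_{k+1}$. By (3),

$$
\rho_{k+1}^2-\mu_{k+1}^2=\alpha^{2s}\big(\|y_s\|^2-\theta_s\mu_k^2\big)+2\alpha^s\langle y_s,W_{k+1}\rangle+\|W_{k+1}\|^2-nw .
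$$

By independence, $\mathbb E\langle y_s,W_{k+1}\rangle^2=w\,\mathbb E\|y_s\|^2\le C(n+\Psi_k)$. Thus, for $n\ge n_0$,

$$
\Psi_{k+1}\le\alpha^{2s}\Big(1+C\frac{\ln n}n\Big)\Psi_k+C\sqrt{\Psi_k}+Cn\sqrt\nu\le\frac{1+\alpha^{2s}}2\,\Psi_k+Cn\sqrt\nu .
$$

Since $\Psi_0\le n\sqrt\nu$, the first claim follows. The other two follow from $\nu\le\nu_0$, from $|\rho_k-\mu_k|\le|\rho_k^2-\mu_k^2|/\mu_k$, and from $\mu_k^2\ge nw$. ∎

## VI. Achievability: Proof of Theorem 2

*Parts (a) and (b).* By Lemma 6 and the second bound in (8), for $1\le i\le s$,

$$
\mathbb E\|y_i\|^2\le\theta_i\,\mathbb E\rho_k^2+\frac Cn\,\mathbb E\Big[\rho_k^2\Big(1+\frac{|\rho_k-\mu_k|}\Gamma\Big)\Big]+C\Big(1+\frac{\Xi\,\mathbb E\rho_k^2}n\Big)+\mathbb E\big[\rho_k^2\mathbf 1\{\rho_k>n\}\big].
$$

By Lemma 7 and the Cauchy–Schwarz inequality, the second term is at most $C$ and the third is at most $C\Xi$. The last is at most $\mathbb E\rho_k^4/n^2\le C$. Since $\mathbb E\rho_k^2=nD_{ks}$, equations (2) and (3) give

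$$
D_{ks+i}-d_{ks+i}\le\alpha^{2i}\theta_i\,(D_{ks}-d_{ks})+C\Xi/n .
$$

As $D_0=d_0$ and $\alpha^{2s}\theta_s\le\alpha^{2s}<1$, we obtain $D_t\le d_t+C\Xi/n$ for all $t$.

*Part (c).* We replace shared randomness by time sharing. Divide time into blocks of $T_0=ns$ slots. For the block starting at time $t_0$, define

$$
X'_t\triangleq X_{t_0+t}-\alpha^tX_{t_0},\qquad 0\le t<T_0 .
$$

This is an AR[1] process started at zero. It is independent of $X_{t_0}$, its law is the same in every block, and the encoder can compute its samples.

Apply the randomized scheme to $X'$, with the recursion (3) started at $0$ instead of $1$. The analysis above is unchanged, except that $\rho_0=\mu_0=0$, which makes Lemma 7 trivial for $k=0$. The new target sequence is at most $d_t$. Hence $X'_t$ is estimated with normalized error at most $d_t+C/n$.

The decoder outputs this estimate as $\hat X_{t_0+t}$, which adds exactly $\alpha^{2t}$ to the error. By (4), the average error over a block is at most

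$$
\bar d_{T_0}+\frac Cn+\frac1{T_0(1-\alpha^2)}\le\bar d_\infty+\frac Cn .
$$

The shared randomness of a block is uniform on a set of size $J^{T_0}$. Let successive blocks run through this set cyclically. The resulting code is deterministic. Because $X'$ has the same law in every block, its average error over a full cycle equals the expected error of the randomized block code. An incomplete cycle contributes at most as much total error as a full one. Letting $T\to\infty$ completes the proof. ∎

## VII. Converse Bound: Proof of Theorem 3

The process constructed below does not depend on the code. By conditioning on the shared randomness, we may therefore assume that the code is deterministic.

We compare the true posterior of each sample with an ideal Gaussian one. The main step uses a slightly noisy copy of the sample, a device that goes back to Ozarow [17]. Gaining a factor $n^{-1/2}$ from the anti-concentration of a likelihood ratio is standard for one block; see, for example, [18]. Here we need one such factor for every slot, jointly.

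### A. The process

Let $b=0$ if $\nu<8/n$, and $b=\frac12\min\{1,\sqrt\nu\}$ otherwise. Let $V=(V_t)_{t\ge0}$ be i.i.d. uniform on $[1-b,1+b]$. Let $Z_t$ be i.i.d. standard Gaussian vectors, independent of $V$. Set

$$
X_0=\sqrt{V_0}\,Z_0,\qquad \xi_t=\sqrt{(1-\alpha^2)V_t}\,Z_t .
$$

Given $V$, the vector $X_t$ is Gaussian, with per-coordinate variance a convex combination of $V_0,\dots,V_t$. Hence

$$
\mathbb E\|X_t\|^4\le n^2(1+2/n)(1+b^2)\le n^2(1+\nu),
$$

and $X\in\mathbb X_n$.

Given $V$, we have $W_k\sim\mathcal N(0,w_kI_n)$, where $w_k=(1-\alpha^2)\sum_{j=0}^{s-1}\alpha^{2j}V_{ks-j}$. Define the ideal error variances

$$
P_0\triangleq V_0,\qquad P_{k+1}\triangleq\beta^sP_k+w_{k+1}.
$$

Then $w_k\ge w/2$ and $w/2\le P_k\le3/2$. Comparing this recursion with (3) gives

$$
|\mathbb EP_k-d_{ks}|\le C(\ln n)/n. \tag{9}
$$

We also fix

$$
\lambda\triangleq\tfrac12\ln n,\qquad\gamma\triangleq\tfrac12\ln(n\nu),\qquad\epsilon\triangleq\frac{\beta^s(1-\beta^s)w}{24(s+1)} .
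$$

### B. Likelihood ratios within a sampling period

Let $K=\lfloor(T-1)/s\rfloor$. Put $i_k=s$ for $k<K$, and $i_K=T-1-Ks$. For $0\le i\le i_k$, let $\mathcal M_{k,i}$ denote the packets received by time $ks+i$, and let $\hat S_{k,i}=\alpha^{-i}\hat X_{ks+i}$. For $k<K$ we have $\mathcal M_{k+1,0}=\mathcal M_{k,s}$ and $\hat S_{k+1,0}=\alpha^s\hat S_{k,s}$.

We drop the index $k$ when it is fixed. With an independent standard Gaussian vector $Z'$, let

$$
Y\triangleq S+\sqrt{\epsilon\theta^sP}\,Z',\qquad \tilde Q_i\triangleq(\theta^i+\epsilon\theta^s)P .
$$

Let $p_i$ and $\tilde p_i$ be the conditional densities of $S$ and $Y$ given $(V,\mathcal M_i)$. Let $\varphi_i$ and $\tilde\varphi_i$ be the densities of $\mathcal N(\hat S_i,\theta^iPI_n)$ and $\mathcal N(\hat S_i,\tilde Q_iI_n)$. Define

$$
u_i\triangleq\ln\frac{p_i(S)}{\varphi_i(S)},\qquad\tilde u_i\triangleq\ln\frac{\tilde p_i(Y)}{\tilde\varphi_i(Y)},\qquad\ell_i\triangleq nR\ln2-\ln\frac{p_i(S)}{p_{i-1}(S)}\quad(i\ge1).
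$$

The first two measure the departure from the ideal posterior, and $\ell_i$ measures the unused part of the $i$th packet. For $i\ge1$, let

$$
U_i(z)\triangleq\frac{\|z-\hat S_i\|^2-\theta\|z-\hat S_{i-1}\|^2}{2\theta^iP}.
$$

Since $\ln(\varphi_i/\varphi_{i-1})=nR\ln2-U_i$, we have the identity

$$
U_i(S)=u_i-u_{i-1}+\ell_i. \tag{10}
$$

We use three change of measure inequalities, valid for all measurable $f\ge0$. The first is immediate from the definition of $\tilde u_i$:

$$
\mathbb E\big[e^{-\tilde u_i}f(V,\mathcal M_i,Y)\big]\le\mathbb E\int f(V,\mathcal M_i,y)\,\tilde\varphi_i(y)\,dy. \tag{11}
$$

For the second, let $\pi_i$ be the posterior law of $S$ given $Y$ under the prior $\varphi_i$. It is Gaussian with covariance $\tau_iI_n$, where $c\le\tau_i\le C$. The true posterior given $(V,\mathcal M_i,Y)$ has likelihood ratio $e^{u_i-\tilde u_i}$ with respect to $\pi_i$. Hence

$$
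\mathbb E\big[e^{-(u_i-\tilde u_i)}f(V,\mathcal M_i,S)\big]\le\mathbb E\int f(V,\mathcal M_i,z)\,\pi_i(dz). \tag{12}
$$

For the third, Bayes' rule shows that $p_i(S)/p_{i-1}(S)$ is at most the reciprocal of the probability of the $i$th packet given $(V,\mathcal M_{i-1})$. Summing over the possible packets $m$,

$$
\mathbb E\big[e^{-\ell_i}f(V,\mathcal M_i)\big]\le2^{-nR}\sum_m\mathbb E\,f\big(V,(\mathcal M_{i-1},m)\big). \tag{13}
$$

Take $f=1$ and use $a^-\le e^{-a}$. This shows that

$$
\mathbb E\tilde u_i^-\le1,\qquad\mathbb E(u_i-\tilde u_i)^-\le1,\qquad\mathbb E\ell_i^-\le1. \tag{14}
$$

The positive parts of $u_i$ and $\tilde u_i$ are integrable, because $S$ has a bounded density given $V$ and $\mathcal M_i$ takes finitely many values. With (10) and (14), this makes all of these variables integrable.

We now subtract the claimed overheads. Let $\bar u_i=u_i-i\lambda$ and $\bar\ell_0=0$. For $i\ge1$, let

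$$
\bar\ell_i=\ell_i-\gamma\mathbf 1\{i=1\},\qquad\bar U_i=U_i-\lambda-\gamma\mathbf 1\{i=1\}.
$$

Define

$$
\Omega_{k,i}\triangleq\mathbb E\big(|\bar u_{k,i}|+|\tilde u_{k,i}|+|\bar\ell_{k,i}|\big),\qquad\Omega_k\triangleq\sum_{i=0}^{i_k}\Omega_{k,i},\qquad\Lambda_k\triangleq\ln(2+\Omega_k).
$$

By (10), $\mathbb E|\bar U_i(S)|\le\Omega$.

The quantity $\Omega_k$ measures how far the code is from the claimed behavior. We show that such a deviation saves only $O(\Lambda_k)$ in overhead, while its cost is proportional to $\Omega_k$.

### C. The overhead of a slot and of a sample

**Lemma 8** (Overheads). For every $k\le K$ and $0\le i\le i_k$,

$$
\mathbb E(\bar u_i-\tilde u_i)^-\le C\Lambda,\qquad\mathbb E\bar\ell_i^-\le C\Lambda .
$$

*Proof.* By (14), it remains to prove the first bound for $i\ge1$ and the second for $i=1$.

*Step 1: The updates are far from linearly dependent.* Let $\Delta_j=\hat S_j-\hat S_{j-1}$. Let $L_j$ be the span of $\Delta_1,\dots,\Delta_j$, with $L_0=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto $L_j$. Set

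$$
G_j\triangleq\Big|\|Y-\hat S_j\|-\sqrt{n\tilde Q_j}\Big|+\|\Pi_j(Y-\hat S_j)\| .
$$

The subspace $L_j$ is determined by $\mathcal M_j$ and has dimension at most $s$. If $Y$ had density $\tilde\varphi_j$, Gaussian concentration of the norm would bound the mean of $e^{cG_j^2}$ by $C$. By (11) and Jensen's inequality,

$$
\mathbb EG_j^2\le C(1+\mathbb E\tilde u_j)\le C(1+\Omega). \tag{15}
$$

Write $\Delta_j=(Y-\hat S_{j-1})-(Y-\hat S_j)$ and project onto $L_{j-1}^\perp$. This gives

$$
\operatorname{dist}(\Delta_j,L_{j-1})\ge\sqrt{n\tilde Q_{j-1}}-\sqrt{n\tilde Q_j}-G_{j-1}-G_j\ge2c_1\sqrt n-G_{j-1}-G_j
$$

for a constant $c_1>0$. Let $\mathcal E_i$ be the event that $\operatorname{dist}(\Delta_j,L_{j-1})\ge c_1\sqrt n$ for all $1\le j\le i$. It is determined by $\mathcal M_i$. By (15) and Markov's inequality,

$$
\mathbb P(\mathcal E_i^c)\le\min\{1,\ C(1+\Omega)/n\}. \tag{16}
$$

*Step 2: The cost of $i$ slots.* Fix $(V,\mathcal M_i,Y)$ such that $\mathcal E_i$ holds, and let $z\sim\pi_i$. We claim that $(U_1(z),\dots,U_i(z))$ has a density bounded by $Cn^{-i/2}$.

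Put $F_j=2\theta^jP\,U_j(z)$. Each $F_j$ equals $(1-\theta)\|z\|^2$ plus an affine function of $z$. For $2\le j\le i$,

$$
F_j-F_{j-1}=-2\langle z,\Delta_j-\theta\Delta_{j-1}\rangle+\text{const}.
$$

The vector $\Delta_j-\theta\Delta_{j-1}$ is at distance at least $c_1\sqrt n$ from $L_{j-1}$, which contains the preceding vectors of this form. The Gram determinant of these $i-1$ vectors is thus at least $(c_1^2n)^{i-1}$. So the $i-1$ differences have a joint Gaussian density bounded by $Cn^{-(i-1)/2}$.

Given these differences, $F_1$ is a constant plus $(1-\theta)\tau_i$ times a noncentral chi-square variable with $n-i+1$ degrees of freedom. That variable is the sum of a central $\chi^2_{n-i}$ variable and an independent one, so its density is at most $C/\sqrt n$. The linear map from $(U_1,\dots,U_i)$ to $(F_1,F_2-F_1,\dots,F_i-F_{i-1})$ has bounded determinant. This proves the claim.

It follows that, on $\mathcal E_i$,

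$$
\int\prod_{j=1}^i\big(1+|\bar U_j(z)|\big)^{-2}\,\pi_i(dz)\le Ce^{-i\lambda}.
$$

By (12), the variable

$$
\eta\triangleq\bar u_i-\tilde u_i+2\sum_{j=1}^i\ln\big(1+|\bar U_j(S)|\big)
$$

satisfies $\mathbb E[e^{-\eta}\mathbf 1_{\mathcal E_i}]\le C$, and hence $\mathbb E[\eta^-\mathbf 1_{\mathcal E_i}]\le C$. By Jensen's inequality,

$$
\mathbb E\big[(\bar u_i-\tilde u_i)^-\mathbf 1_{\mathcal E_i}\big]\le C+2\sum_{j=1}^i\ln\big(1+\mathbb E|\bar U_j(S)|\big)\le C\Lambda .
$$

On the complement, (14) and (16) give

$$
\mathbb E\big[(\bar u_i-\tilde u_i)^-\mathbf 1_{\mathcal E_i^c}\big]\le1+s\lambda\,\mathbb P(\mathcal E_i^c)\le C\Lambda .
$$

Here we used $(\ln n)\min\{1,a/n\}\le\ln(1+a)$ for $a\ge0$, which follows from concavity. This proves the first bound.

*Step 3: The cost of the gain.* If $b=0$, then $\gamma\le\frac12\ln8$ and (14) suffices. Let $b>0$, so that $b\sqrt n\ge ce^\gamma$. We show that the length of the first update reveals $P$. Define

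$$
\Phi\triangleq\sqrt{n\tilde Q_0}-\sqrt{n\tilde Q_1+\|\Delta_1\|^2}.
$$

With $a=\Pi_1(Y-\hat S_1)$, we have the orthogonal decomposition

$$
Y-\hat S_0=(Y-\hat S_1-a)+(a+\Delta_1).
$$

The norms of the two parts are within $G_1$ of $\sqrt{n\tilde Q_1}$ and $\|\Delta_1\|$, respectively. Hence $|\Phi|\le G_0+2G_1$, and (15) gives $\mathbb E|\Phi|\le C(1+\Omega)$.

For fixed $\Delta_1$, the variable $\Phi$ is a function of $P$ with

$$
\frac{\partial\Phi}{\partial P}\ge\frac{\sqrt n}{2\sqrt P}\Big(\sqrt{1+\epsilon\theta^s}-\sqrt{\theta+\epsilon\theta^s}\Big)\ge c\sqrt n .
$$

For $k\ge1$, the variable $w_k$ is independent of $(P_{k-1},\mathcal M_{k,0})$ and has density at most $C/b$. So $P_k$ has density at most $C/b$ given $\mathcal M_{k,0}$. The same is true of $P_0=V_0$.

Now fix a value $m$ of the first packet, and evaluate $\Phi$ at $(\mathcal M_0,m)$. Then $\Delta_1$ is a function of $\mathcal M_0$ alone. Integrating over $P$ bounds the mean of $(1+|\Phi|)^{-2}$ by $C/(b\sqrt n)\le Ce^{-\gamma}$. By (13),

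$$
\mathbb E\big[e^{-\bar\ell_1}(1+|\Phi|)^{-2}\big]\le C .
$$

As in Step 2, this yields $\mathbb E\bar\ell_1^-\le C+2\ln(1+\mathbb E|\Phi|)\le C\Lambda$. ∎

### D. From one sample to the next

We use the entropy contraction of the Ornstein–Uhlenbeck semigroup, a consequence of the Gaussian logarithmic Sobolev inequality [19, Ch. 5]. It states that for every probability measure $\mu$ on $\mathbb R^n$, every $m\in\mathbb R^n$ and all $a,a'>0$,

$$
D\big(\mu*\mathcal N(0,a'I_n)\,\big\|\,\mathcal N(m,(a+a')I_n)\big)\le\frac a{a+a'}\,D\big(\mu\,\big\|\,\mathcal N(m,aI_n)\big), \tag{17}
$$

where $D(\cdot\|\cdot)$ is relative entropy.

**Lemma 9** (Contraction). For $k<K$,

$$
\mathbb E[P_{k+1}u_{k+1,0}]\le(1+\epsilon)\beta^s\,\mathbb E[P_k\tilde u_{k,s}].
$$

*Proof.* Condition on $(V,\mathcal M_{k,s})$, and let $\mu$ be the conditional law of $\alpha^sY$. The conditional law of $S_{k+1}$ is $\mu*\mathcal N(0,a'I_n)$, where $a'=w_{k+1}-\epsilon\beta^sP_k>0$.

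Apply (17) with $m=\alpha^s\hat S_{k,s}=\hat S_{k+1,0}$ and $a=(1+\epsilon)\beta^sP_k$, so that $a+a'=P_{k+1}$. The two relative entropies are the conditional means of $u_{k+1,0}$ and $\tilde u_{k,s}$. Multiply by $P_{k+1}$ and take expectations. ∎

### E. Summing over the horizon

Define the excess errors

$$
E_{k,i}\triangleq\tfrac12\theta^{-i}\big(\mathbb E\|S_k-\hat S_{k,i}\|^2-n\theta_id_{ks}\big).
$$

By (2) and (3),

$$
n(D_{ks+i}-d_{ks+i})=2\beta^iE_{k,i},\qquad E_{k+1,0}=\beta^sE_{k,s}. \tag{18}
$$

Multiply (10) by $P_k$ and sum over slots. The left side telescopes, giving

$$
\tfrac12\theta^{-i}\,\mathbb E\|S_k-\hat S_{k,i}\|^2-\tfrac12\,\mathbb E\|S_k-\hat S_{k,0}\|^2=\mathbb E\Big[P_k\Big(u_{k,i}-u_{k,0}+\sum_{j=1}^i\ell_{k,j}\Big)\Big].
$$

For $i\ge1$ we have $\theta^{-i}\theta_i=e^{2(i\lambda+\gamma)/n}$. By (9),

$$
\tfrac n2(\theta^{-i}\theta_i-1)\,d_{ks}=(i\lambda+\gamma)\,\mathbb EP_k+O(1).
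$$

Put $h_k\triangleq E_{k,0}-\mathbb E[P_ku_{k,0}]$. The last two displays give, for $0\le i\le i_k$,

$$
E_{k,i}=h_k+\mathbb E[P_k\bar u_{k,i}]+\sum_{j=0}^i\mathbb E[P_k\bar\ell_{k,j}]+O(1). \tag{19}
$$

We first bound $h_k$ from below. We have $h_0=0$, since $\hat X_0=0$ and $p_0=\varphi_0$ in the first period. For $k<K$, equations (18) and (19) and Lemma 9 give

$$
h_{k+1}\ge\beta^s\Big(h_k+\mathbb E[P_k(\bar u_{k,s}-\tilde u_{k,s})]+\sum_{j=1}^s\mathbb E[P_k\bar\ell_{k,j}]-\epsilon\,\mathbb E[P_k\tilde u_{k,s}]\Big)-C .
$$

By Lemma 8 and $P_k\le3/2$, this implies $h_{k+1}^-\le\beta^sh_k^-+\frac32\epsilon\,\Omega_k+C\Lambda_k$. Summing over $k$,

$$
\sum_{k=0}^Kh_k^-\le\frac1{1-\beta^s}\sum_{k=0}^K\Big(\tfrac32\epsilon\,\Omega_k+C\Lambda_k\Big). \tag{20}
$$

Next, every real $f$ satisfies $P_kf\ge\frac w2|f|-3f^-$. Apply this to $\tilde u_{k,i}$, to $\bar u_{k,i}-\tilde u_{k,i}$ and to each $\bar\ell_{k,j}$ in (19). Bound the negative parts by (14) and Lemma 8, and use $|\tilde u|+|\bar u-\tilde u|\ge\frac12(|\tilde u|+|\bar u|)$. We obtain

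$$
E_{k,i}\ge-h_k^-+\tfrac w4\,\Omega_{k,i}-C\Lambda_k. \tag{21}
$$

Finally, each positive multiple of $s$ below $T$ has two representations in (18), as $(k,s)$ and as $(k+1,0)$. Splitting its contribution equally between them gives

$$
n\sum_{t<T}(D_t-d_t)=\sum_{k=0}^K\sum_{i=0}^{i_k}\omega_{k,i}E_{k,i},\qquad\beta^s\le\omega_{k,i}\le2 .
$$

By (20), (21) and the choice of $\epsilon$,

$$
n\sum_{t<T}(D_t-d_t)\ge\sum_{k=0}^K\left[\Big(\frac{\beta^sw}4-\frac{3(s+1)\epsilon}{1-\beta^s}\Big)\Omega_k-C\Lambda_k\right]=\sum_{k=0}^K\left[\frac{\beta^sw}8\,\Omega_k-C\ln(2+\Omega_k)\right].
$$

Each summand is bounded below by a constant, whatever the value of $\Omega_k\ge0$. Since $K+1\le T$, we conclude that $\overline D_T\ge\bar d_T-C/n$. ∎

## VIII. Discussion

The two logarithmic terms have different origins. The slot term comes from the need to be accurate after every packet, and it is present even for the Gauss-Markov process. The sample term comes from fluctuations in the norm of the innovation. It is $O(1/n)$ when $\nu=O(1/n)$, as for processes with independent coordinates and bounded kurtosis. The fourth moment bound, which plays no role in the limit found in [1], enters the second-order term through $\ln(n\nu)$.

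We have not determined the coefficient of $1/n$, so we do not settle whether successive updates are exactly optimal in a given dimension. For deterministic codes over a short horizon, our upper and lower bounds differ by $O((\ln n)/n)$. There the process can depend on the particular codebooks in use, and closing the gap appears to require sharper bounds on coverings of the sphere.

Our constants depend on $s$, $R$ and $\alpha$. Regimes in which $s$ grows or $R$ shrinks with $n$ need a separate analysis. The codebooks also have exponential size, and we do not know whether an efficient quantizer can attain the same second-order term.

## References

[1] R. Jinan, P. Parag, and H. Tyagi, "Tracking an auto-regressive process with limited communication per unit time," arXiv preprint, March 2020; *Entropy*, vol. 23, no. 3, 347, 2021.

[2] H. Viswanathan and T. Berger, "Sequential coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

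[3] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] N. Ma and P. Ishwar, "On delayed sequential coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. Khina, V. Kostina, A. Khisti, and B. Hassibi, "Tracking and control of Gauss–Markov processes over packet-drop channels with acknowledgments," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[6] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[8] R. J. Pilc, "The transmission distortion of a source as a function of the encoding block length," *Bell Syst. Tech. J.*, vol. 47, 1968.

[9] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

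[10] A. D. Wyner, "Communication of analog data from a Gaussian source over a noisy channel," *Bell Syst. Tech. J.*, vol. 47, 1968.

[11] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[12] P. A. Chou, M. Effros, and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] A. D. Wyner, "Random packings and coverings of the unit $n$-sphere," *Bell Syst. Tech. J.*, vol. 46, 1967.

[14] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[15] H. Jeong and Y.-H. Kim, "Sparse linear representation," arXiv:0905.1990, 2009.

[16] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

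[17] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[18] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[19] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
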